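# Maximally Self-similar Networks on the Disk: Hexagonal Mosaics, a Foveal Law and a Threshold for Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Clippingdale and Wilson proposed, on numerical evidence, that foveal sampling arrays are those which best resemble their own images under visual motion. We solve the underlying minimisation problem for $N$ points on a disk as $N\to\infty$, ignoring images that leave the disk. For every random transformation with a bounded transition density satisfying mild regularity and positivity conditions, the optimal arrays are locally hexagonal, and their density is the unique solution of a balance equation. For rotations and bounded, log-symmetric dilations combined with centred translations of size $\tau$, this density is within constant factors of $(\tau^2+|x|^2)^{-1/2}$, uniformly in $\tau$.*

*More is proved for the distributions of the original experiments, with dilations log-uniform on $[1/\Lambda,\Lambda]$, $\Lambda\ge2$. If $\tau\to0$ as $N$ grows, the optimal array changes from a mosaic of density proportional to $1/|x|$, away from the centre, to total collapse as the ratio of $\log(1/\tau)$ to $\sqrt{\log\Lambda\,\log N}$ crosses one. For fixed $\tau<1$ and large $N$, the original learning rule with small, non-summable learning parameters cannot settle within a fixed margin of the optimum. Nevertheless, as $\Lambda\to\infty$, the density of its stationary hexagonal mosaics and the optimal density have the same limit: a fovea or streak with exactly the shape of the translation region.*

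**Keywords**—Self-similarity, Foveal sampling, Hexagonal mosaics, Vector quantisation, Matrix balancing, Motion prediction.

## 1. INTRODUCTION: WHY A FOVEA?

Retinal arrays are organised on two scales. Neighbouring receptors form a nearly hexagonal mosaic, while the density of the mosaic varies across the eye, peaking in a fovea or, in many animals of open country, along a horizontal streak (Hughes, 1977). Eccentricity-dependent sampling has been related to scale invariance (Schwartz, 1980; Poggio et al., 2014), and it emerges in networks trained on visual search (Cheung et al., 2017).

Clippingdale and Wilson (1996), henceforth CW, suggested a single explanation for both scales. An array used to predict a moving image should lie close, on average, to its own transformed copies. They trained point sets on such copies with a rule of Kohonen (1984) type, and obtained hexagonal packings, foveae and streaks. They left open whether these structures are actually the most self-similar ones, and suggested that their rule comes close to the global minimum of the error. These are the two questions addressed here.

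The nearest mathematical theory concerns quantisation of a *fixed* planar density $f$. Optimal quantisers have point density proportional to $\sqrt f$ and are asymptotically hexagonal (Fejes Tóth, 1972; Gruber, 2001; Bouchitté et al., 2002). Hexagonal optimality has been extended to energies that penalise cell masses (Bourne et al., 2014; Bourne & Cristoferi, 2021), and Aydın and Iacobelli (2026) review the present position. We use the local geometry from this theory. Its density law does not apply, however, because a self-similar network generates its own input: a unit added to a region reduces the error there and creates error wherever its images land. The resulting problem turns out to be a continuous form of matrix balancing (Osborne, 1960; Eaves et al., 1985).

After describing the networks, we determine the large optimal networks for general transformations (Theorem 1). We then derive the foveal density law (Theorem 2) and find how much translation is needed to sustain it (Theorem 3). Lastly we compare the optimum with what the learning rule can produce (Theorems 4–6). The proofs of Theorems 1–3 are in the Appendix.

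## 2. NETWORK STRUCTURE AND TRANSFORMATIONS

The arena $\Omega$ is the closed unit disk in $\mathbb R^2=\mathbb C$, and unmarked integrals are over $\Omega$. A network is a list $X=(x_1,\dots,x_N)$ of units in $\Omega$. Write $V_j\subset\Omega$ for the Voronoi cell of $x_j$, with ties going to the lowest index, and $d(y)=\min_j|y-x_j|$.

Let $T$ be a random transformation such that $Tx$ has density $k(x,\cdot)$. The self-similarity error is

$$\varepsilon(X)=\sum_i E\big[d(Tx_i)^2;\ Tx_i\in\Omega\big]=\sum_i\int k(x_i,y)\,d(y)^2\,dy. \tag{1}$$

This is eqn (12) of CW, with their convention that inputs leaving the arena are ignored. Let $\varepsilon_N$ be its minimum over $\Omega^N$. A sequence of $N$-unit networks $X_N$ is *asymptotically optimal* if $\varepsilon(X_N)-\varepsilon_N\to0$. Throughout, $N$ may be restricted to a subsequence.

The learning rule uses independent copies $T(n)$ of $T$ and deterministic parameters $\alpha(n)\in(0,1)$. At iteration $n$, all units are updated together:

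$$x_j\leftarrow x_j+\alpha(n)\sum_{i:\,T(n)x_i\in V_j}\big(T(n)x_i-x_j\big). \tag{2}$$

A unit that overshoots the boundary is returned to it. This cannot happen when $\alpha(n)\le1/N$.

### 2.1. Three Classes of Transformations

We call $k$ *admissible* if it is bounded and lower semicontinuous on $\Omega^2$, if $k(x,x)>0$ for all $x$, and if both marginals $\int k\,dx$ and $\int k\,dy$ are continuous. By compactness, $k$ then has a positive lower bound near the diagonal.

An admissible kernel is also $L^1$-continuous in each variable. Indeed, if $x'\to x$, then $(k(x,\cdot)-k(x',\cdot))_+\to0$ boundedly and the integrals converge. Consequently

$$Ku(y)=\int k(x,y)u(x)\,dx,\qquad K^*u(x)=\int k(x,y)u(y)\,dy \tag{3}$$

are continuous for bounded $u$. We apply $K$ to measures in the same way. If $\mu_N\to\mu$ weakly, then $K\mu_N\to K\mu$ in $L^1$.

A *similarity law* has the form

$$Tx=ax+b,\qquad b=\tau\beta,\qquad 0<\tau\le1. \tag{4}$$

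Here $a$ and $\beta$ are independent complex random variables with bounded, lower semicontinuous densities, positive at $1$ and at $0$ respectively. The dilation $\lambda=|a|$ lies in $[1/\Lambda,\Lambda]$ and has the same law as $1/\lambda$. Also $|\beta|\le1$ and $E\beta=0$.

If $q$ is the density of $b$, then $k(x,y)=E\,q(y-ax)$. This kernel is admissible: it is lower semicontinuous by Fatou's lemma, and its marginals are averages of convolutions of $q$ with bounded functions. Put $r(x)=(\tau^2+|x|^2)^{1/2}$. There are positive constants $c$, $C$ and $\delta\le1$, independent of $\tau$, such that

$$\begin{gathered}k(x,y)\le C\,r(x)^{-2}\,\mathbf 1\{C^{-1}\le r(y)/r(x)\le C\},\\ \min\{k(x,y),k(y,x)\}\ge c\,r(x)^{-2}\quad\text{if }|x-y|\le\delta r(x).\end{gathered} \tag{5}$$

The upper bound holds because $ax$ and $b$ have densities at most $C|x|^{-2}$ and $C\tau^{-2}$. For the lower bound, write $Tx-x=(a-1)x+b$ and $R=\max(|x|,\tau)$. For some fixed $\delta_0>0$, one summand has density at least $cR^{-2}$ within distance $\delta_0R$ of zero, and the other has modulus below $\delta_0R/2$ with probability at least $c$. The letters $c,C$ will denote positive constants that may change from line to line.

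A *standard law* is a similarity law in which $\arg a$ is uniform, $\log\lambda$ is independently uniform on $[-L,L]$ with $L=\log\Lambda\ge\log2$, and $b$ is uniform on a centred open ellipse $B$ of major semi-axis $\tau$. Figures 11a–c of CW use standard laws with $\Lambda=16$. For $x\ne0$, the density of $ax$ is then

$$k_0(x,y)=\frac{\mathbf 1\{|x|/\Lambda<|y|<\Lambda|x|\}}{4\pi L|y|^2}. \tag{6}$$

### 2.2. Hexagonal Mosaics

A *unit hexagon* is a regular hexagon of area one centred at $0$, in any orientation. Its second moment is $c_6=5/(18\sqrt3)$.

Let $O$ be $\Omega$ or $\Omega\setminus\{0\}$, let $\rho$ be positive and continuous on $O$, and let $M=M_N\to\infty$. A cell $V_j$ with $x_j\in O$ is *$\eta$-regular* if $\sqrt{M\rho(x_j)}\,(V_j-x_j)$ is within Hausdorff distance $\eta$ of a unit hexagon. Let $G_\eta$ be the union of these cells.

The sequence $X_N$ is a *hexagonal mosaic of density $\rho$ on $O$ at scale $M$* if $M^{-1}\sum_j\delta_{x_j}\to\rho$ vaguely on $O$ and

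$$M\int_{\Gamma\setminus G_\eta}d^2\to0\qquad\text{for all }\eta>0\text{ and compact }\Gamma\subset O. \tag{7}$$

Unless otherwise stated, $O=\Omega$ and $M=N$. In this case the irregular cells have total area $o(1)$, by Cauchy–Schwarz and the bound $\int_{V_j}d^2\ge|V_j|^2/2\pi$. Summing over regular cells and letting $\eta\to0$ shows that, for each $\eta$, all but $o(N)$ cells are $\eta$-regular. It also shows that, with $z(y)=y-x_j$ on $V_j$,

$$N\,zz^{\mathsf T}\,dy\to\frac{c_6}{2\rho}\,\mathrm{Id}\,dy\qquad\text{weakly}. \tag{8}$$

## 3. MAXIMALLY SELF-SIMILAR NETWORKS

In a mosaic of density $\rho$, there are $N\rho(x)\,dx$ units near $x$, and an input near $y$ has mean squared error $c_6/(N\rho(y))$. The factors of $N$ cancel, which suggests the functional

$$J(\rho)=\iint k(x,y)\frac{\rho(x)}{\rho(y)}\,dx\,dy. \tag{9}$$

### 3.1. Existence of a Balanced Density

As in matrix balancing, $J$ is unchanged by scaling $\rho$ and is convex in $\log\rho$.

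**LEMMA 1.** *For admissible $k$, exactly one positive continuous probability density $\rho_*$ satisfies*

$$\rho_*^2\,K^*(1/\rho_*)=K\rho_*. \tag{10}$$

*If $0<\rho<\infty$ almost everywhere, then $J(\rho)\ge J(\rho_*)$, with equality only for multiples of $\rho_*$.*

*Proof.* If $A$ is a disk or annulus and $\delta>0$, then

$$\iint_{A^2}(u(x)-u(y))^2\le C(A,\delta)\iint_{A^2,\ |x-y|\le\delta}(u(x)-u(y))^2. \tag{11}$$

To see this, cut $A$ into finitely many pieces of positive area and diameter below $\delta/2$, and average the triangle inequality along chains of adjacent pieces.

For small $\delta$ we have $J(e^u)\ge c\iint_{|x-y|\le\delta}\cosh(u(x)-u(y))$. Thus $J(e^u)<\infty$ forces $u\in L^2$, and $u\mapsto J(e^u)$ is coercive on functions of mean zero. It is also convex and lower semicontinuous, so it has a minimiser $\rho=e^u$.

Put $F(x,y)=k(x,y)\rho(x)/\rho(y)$. Varying $u$ by multiples of $\mathbf 1_A$ gives

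$$\iint_{A\times A^c}F=\iint_{A^c\times A}F\qquad\text{for all measurable }A. \tag{12}$$

Let $m=\min K^*1>0$, and choose $t_0$ with $\|k\|_\infty|\{\rho>t_0\}|\le m/2$. For $A=\{\rho>t\}$ with $t\ge t_0$, the left side of (12) is at least $tm|A|/(2t_0)$, and the right side is at most $\pi\|k\|_\infty|A|$. Hence $\rho$ is bounded. The same argument for the transposed kernel bounds $1/\rho$. By (12), the two marginals of $F$ agree. This is (10), which supplies a continuous version $\rho_*$, normalised to have integral one.

Finally, let $\rho_*$ be any positive continuous solution of (10), with associated $F$. For $v\in L^2$,

$$J(\rho_*e^v)=\iint Fe^{v(x)-v(y)}\ge\iint F\,\big(1+v(x)-v(y)\big)=J(\rho_*).$$

By (11), equality requires $v$ to be constant. This proves optimality and uniqueness. □

### 3.2. Convergence of Optimal Networks

**THEOREM 1.** *For every admissible kernel, $\varepsilon_N\to c_6J(\rho_*)$, and every asymptotically optimal sequence of networks is a hexagonal mosaic of density $\rho_*$.*

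### 3.3. Discussion

Equation (12) says that each region of an optimal network causes as much error in the rest of the arena as the rest causes in it. If $k(x,y)=f(y)$, the input does not depend on the network, and we recover the classical law $\rho_*\propto\sqrt f$.

The optimal density is uniform exactly when $K1=K^*1$. This holds for symmetrically distributed translations, in agreement with Figure 10d of CW.

## 4. NETWORKS UNDER COMPOSITE TRANSFORMATIONS

### 4.1. The Foveal Law

**THEOREM 2.** *For every similarity law there is a constant $C$, depending only on the laws of $a$ and $\beta$, such that for all $0<\tau\le1$ and $x\in\Omega$,*

$$\rho_*(x)=\frac{e^{\theta(x)}}{2\pi\sqrt{\tau^2+|x|^2}},\qquad|\theta(x)|\le C\Big(\frac{\tau}{\tau+|x|}+\tau\log\frac2\tau\Big). \tag{13}$$

In particular $\theta$ is uniformly bounded. The optimal network therefore has a fovea of radius comparable to $\tau$, where the density exceeds that at the rim by a factor of order $1/\tau$. As $\tau\to0$ with $|x|/\tau\to\infty$, the density is asymptotic to $1/(2\pi|x|)$, whichever similarity law is used.

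### 4.2. A Threshold for Collapse

Theorems 1 and 2 let $N\to\infty$ before $\tau\to0$. The order matters, because without translations a network concentrated at the origin has zero error. The next result locates the transition.

**THEOREM 3.** *Take a standard law with $\Lambda$ and $\beta$ fixed, and let $\tau=\tau_N\to0$. Let $X_N$ be asymptotically optimal, and put*

$$\zeta_N=\frac{\log(1/\tau_N)}{\sqrt{\log\Lambda\,\log N}},\qquad J_0=\frac{\pi(1-1/\Lambda)}{\log\Lambda}.$$

*(i) If $\liminf\zeta_N>1$, then $\varepsilon_N\to0$ and $\max_j|x_j|\to0$.*

*(ii) If $\limsup\zeta_N<1$, then $\varepsilon_N\to c_6J_0$. The number $M$ of units with $|x_j|\ge1/2$ tends to infinity, and $X_N$ is a hexagonal mosaic of density $1/(\pi|x|)$ on $\Omega\setminus\{0\}$ at scale $M$.*

### 4.3. Discussion

The exponent in (13) comes from the symmetry of $k_0(x,y)|y|/|x|$ in $x$ and $y$. For $\rho=e^v/|x|$, this symmetry gives

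$$\iint k_0\frac{\rho(x)}{\rho(y)}=\iint k_0\frac{|y|}{|x|}\cosh\big(v(x)-v(y)\big)\ge\iint k_0\frac{|y|}{|x|}=J_0, \tag{14}$$

with equality only for constant $v$.

One might have expected the dilation-invariant, log-polar density $|x|^{-2}$ to be best. In fact (14) assigns it exactly the same value as the uniform density, about $1.74J_0$ when $\Lambda=16$. The optimum is the geometric mean of the two, with unit spacing growing as the square root of eccentricity.

## 5. NETWORKS PRODUCED BY THE LEARNING RULE

In this section the law is standard and $\tau<1$. The mean update in (2) is $\alpha(n)\xi_j$, where

$$\xi_j=N\int_{V_j}f_N(y)(y-x_j)\,dy,\qquad f_N=\frac1N\sum_ik(x_i,\cdot).$$

Let $U=\{0<|y|<1\}\setminus\partial B$. A network is an *equilibrium* if every $\xi_j$ vanishes. A sequence is *stationary* if, more weakly, $\sum_{x_j\in\Gamma}|\xi_j|\to0$ for each compact $\Gamma\subset U$.

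### 5.1. Mean Drift of a Mosaic

The following identity is a discrete counterpart of the continuum quantisation flows of Caglioti et al. (2015).

**LEMMA 2.** *Let $X_N$ be a hexagonal mosaic of density $\rho$, and let $f=K\rho$. Then $f_N\to f$ in $C^1$ on compact subsets of $U$. For every $C^1$ vector field $w$ with compact support in $U$,*

$$\sum_jw(x_j)\cdot\xi_j\to-c_6\int\frac{\sqrt f}{\rho}\,\operatorname{div}\big(\sqrt f\,w\big). \tag{15}$$

*Proof.* For $y\in U$, with $\mathbf n$ the outward normal,

$$\nabla_yk(x,y)=-\frac1{|B|}\oint_{\partial B}k_0(x,y-b)\,\mathbf n(b)\,ds(b).$$

Both sides vanish when $x$ is close enough to $0$. The integrand is locally bounded because $y\notin\partial B$. A circle centred at $y\ne0$ meets $\partial B$ in finitely many points, so dominated convergence makes this gradient continuous on $\Omega\times U$. The kernel is continuous there too. Weak convergence of the empirical measures now gives the first assertion.

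The sum in (15) equals $N\int f_N\,w(y-z)\cdot z\,dy$. Here $\max|z|\to0$, and $d^2$ is Lipschitz with gradient $2z$ almost everywhere. Expanding $w$ and integrating by parts gives

$$-\frac N2\int d^2\operatorname{div}(f_Nw)-N\int f_N\,z\cdot(\nabla w)z+o(1).$$

By (8), this tends to $-\frac{c_6}2\int[\operatorname{div}(fw)+f\operatorname{div}w]/\rho$, which is (15). □

### 5.2. Stationary Mosaics

**THEOREM 4.** *For a standard law with $\tau<1$, exactly one positive continuous probability density $\rho_\circ$ satisfies $\rho_\circ^2\propto K\rho_\circ$. A stationary hexagonal mosaic of density $\rho$ exists if and only if $\rho=\rho_\circ$. This density is non-increasing along rays from the centre, and $\max\rho_\circ/\min\rho_\circ$ is bounded independently of $\tau$.*

*Proof.* On positive continuous functions, the map $u\mapsto\sqrt{Ku}$ contracts the complete metric $\sup|\log(u/u')|$ of Thompson (1963) by a factor $1/2$. Normalising its unique fixed point $u$ gives $\rho_\circ$. Evaluating $u^2=Ku$ at the extrema of $u$ and using (5), we obtain

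$$c\le\min K1\le u\le\max K1\le C.$$

Suppose that a function $u$, extended by zero outside $\Omega$, is non-increasing along rays. Then $h(y)=E[\lambda^{-2}u(y/a)]$ is radial and non-increasing, and $Ku(y)=|B|^{-1}\int_Bh(y-b)\,db$. Anderson (1955) proved that $\int_Bh(ty-b)\,db$ is non-increasing in $t\ge0$ whenever $B$ is convex and symmetric and $h\ge0$ is even and integrable with convex superlevel sets. The iteration therefore preserves monotonicity along rays. Starting from $u=1$ shows that $\rho_\circ$ has this property.

For a stationary mosaic, (15) shows that $\sqrt f/\rho$ is constant on each of the two components of $U$. By continuity it is constant on $\Omega$, so $\rho=\rho_\circ$.

Conversely, put $f=K\rho_\circ$ and let $X_N$ minimise $\int fd^2$. By Theorem 1 for the kernel $f(y)$, this is a mosaic of density $\rho_\circ$. Each unit is the $f$-centroid of its cell. Hence, with $\phi_N=f_N/f$,

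$$\xi_j=N\int_{V_j}\big(\phi_N(y)-\phi_N(x_j)\big)f(y)(y-x_j)\,dy.$$

Since $\nabla\phi_N\to0$ locally uniformly in $U$ and $N\int fd^2$ is bounded, the mosaic is stationary. □

### 5.3. Comparison with the Optimum

CW omitted one term of the error gradient in their eqn (20), and concluded that the rule tends to descend the error. The next result shows that a gap persists however large the network is. It makes no assumption that the learned networks are hexagonal.

**THEOREM 5.** *For each standard law with $\tau<1$, there are $\eta>0$ and $N_0$ such that the following hold for $N\ge N_0$.*

*(i) Every equilibrium has $\varepsilon(X)>\varepsilon_N+\eta$.*

*(ii) Suppose that $\sum_n\alpha(n)=\infty$ and that $\alpha(n)\le\eta/N$ for all large $n$. From any initial network, with probability one, $\varepsilon(X(n))>\varepsilon_N+\eta$ for infinitely many $n$.*

*Proof.* Let $f=K\rho_*$ and $g=K^*(1/\rho_*)$, so that $\sqrt f/\rho_*=\sqrt g$ by (10). With $\varphi$ a uniform angle independent of $b$,

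$$g(x)=\frac1{2L}\int_{|x|/\Lambda}^{\Lambda|x|}H(s)\frac{ds}s,\qquad H(s)=E\big[(\mathbf 1_\Omega/\rho_*)(se^{i\varphi}+b)\big].$$

The function $H$ is continuous, positive for $s<1$, and zero for $s\ge1+\tau$. As $\Lambda\ge2$, the radial derivative of $g$ is strictly negative on the annulus $(1+\tau)/2<|x|<1$, which lies in $U$.

Choose a smooth, radial, non-increasing and non-constant function $\psi$ whose gradient has compact support in this annulus. Put $G(X)=\sum_j\nabla\psi(x_j)\cdot\xi_j$. By Theorem 1 and Lemma 2, along every asymptotically optimal sequence,

$$G(X_N)\to c_6\int\sqrt f\;\nabla\psi\cdot\nabla\sqrt g=:2\gamma>0.$$

It follows that, for some $\eta\in(0,1)$ and $N_0$, we have $G(X)\ge\gamma$ whenever $N\ge N_0$ and $\varepsilon(X)\le\varepsilon_N+\eta$. This proves (i).

For (ii), let $\Psi=\sum_j\psi(x_j)$. By Cauchy–Schwarz, the expected sum of the squared updates in (2) is at most $\alpha^2N\varepsilon(X)$. While $\varepsilon(X)\le\varepsilon_N+\eta$ and $\alpha\le\eta/N$, the conditional expected increment of $\Psi$ is therefore at least $\alpha(\gamma-C\eta)$. After reducing $\eta$, this is at least $\alpha\gamma/2$.

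Fix any sufficiently large $n_0$, and let $\sigma$ be the first time $n\ge n_0$ at which the error exceeds $\varepsilon_N+\eta$. Summing the increments up to $\sigma\wedge n$ and letting $n\to\infty$ gives

$$\frac\gamma2\,E\sum_{n_0<n\le\sigma}\alpha(n)\le2\sup|\Psi|<\infty.$$

Hence $\sigma<\infty$ almost surely, for every such $n_0$. □

### 5.4. Foveae and Streaks

The two densities nevertheless agree when the range of dilations is wide.

**THEOREM 6.** *For standard laws with $B$ fixed, $\tau<1$ and $\Lambda\to\infty$, both $\rho_*$ and $\rho_\circ$ converge in $L^1$ to the uniform density $q=\mathbf 1_B/|B|$.*

*Proof.* Put $t=e^{-\sqrt L}$ and $p(x)=P(\lambda|x|<t)$. Then $p(x)\ge p(1)$, and $p(x)\to1/2$ for $x\ne0$. The event $t\le\lambda|x|\le2$ has probability $O(L^{-1/2})$, and $\lambda|x|>2$ implies $Tx\notin\Omega$. Thus

$$\sup_x\|k(x,\cdot)-p(x)q\|_{L^1(\Omega)}\to0.$$

It follows that $K\rho_\circ=\bar p\,q+o(1)$ in $L^1$, for numbers $\bar p\in[1/3,1]$. Taking square roots and normalising gives $\rho_\circ\to q$.

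Testing $J$ on $\mathbf 1_B+s$, and letting $\Lambda\to\infty$ and then $s\to0$, gives $\limsup J(\rho_*)\le|B|/2$. Let $B'$ consist of the points of $B$ at distance at least $t$ from $\partial B$. For $y\in B'$ we have $k(x,y)\ge p(1)/|B|$, so $\int_{B'}1/\rho_*\le|B|^2+o(1)$. By Cauchy–Schwarz,

$$\Big(\int_{B'}|\rho_*-q|\Big)^2\le\int_{B'}\frac{(\rho_*-q)^2}{\rho_*}\le1-\frac{2|B'|}{|B|}+\frac1{|B|^2}\int_{B'}\frac1{\rho_*}\le o(1).$$

Since both densities have mass one and $|B'|\to|B|$, the result follows. □

### 5.5. Discussion

Theorem 6 gives a precise form to the observation of CW that the fovea copies the translation region: a disk gives a round fovea and an elongated ellipse gives a streak.

At finite $\Lambda$, the learned and optimal densities differ because the rule responds to the inputs a unit receives and disregards the error its own images cause. That error is represented by the factor $K^*(1/\rho_*)$ in (10). The same distinction between stable and optimal solutions arises in performative prediction (Perdomo et al., 2020).

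## 6. CONCLUSIONS: SELF-SIMILARITY AS A DESIGN PRINCIPLE

For large networks under a similarity law with small fixed translations, minimising the error (1) forces both a hexagonal mosaic and a fovea. This confirms the central proposal of CW and makes it quantitative, since the density must follow (13). Under standard laws with $\tau<1$, their rule with small, non-summable learning parameters does not settle at this optimum.

The results are asymptotic, and give no numerical bounds for 256-unit networks. We have not treated the variant of (1) in which the error is divided by the number of surviving inputs. Whether the learning rule reaches a hexagonal mosaic from a random start remains open.

## APPENDIX: PROOFS OF THEOREMS 1–3

Lemma 3 shows that a bounded error forces the units to spread. Lemmas 4 and 5 give matching lower and upper bounds on the error, adapting the classical arguments to input densities that vary with the network. The three theorems follow.

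### Preliminaries

We use two published facts, stated as Lemmas 7 and 9 of Bourne et al. (2014). The first is due to Fejes Tóth. A convex $p$-gon of area $A$ has second moment at least $c_pA^2$ about any point, where

$$c_p=\frac1{2p}\Big(\frac13\tan\frac\pi p+\cot\frac\pi p\Big)\ge\frac1{2\pi},$$

with equality only for a regular polygon about its centre. The second is that, in a partition of a square into convex polygons, the average number of sides is at most six.

Write $n(A)$ for the number of units in a set $A$.

**LEMMA 3.** *If $D\subset\Omega$ is a closed disk of radius $R$ and $k\ge\kappa$ on $A\times D$, then, for an absolute constant $c$,*

$$\varepsilon(X)\ge c\,\kappa R^4\,\frac{n(A)}{1+n(D)}. \tag{A.1}$$

*Proof.* Let $t=R/(4\sqrt{1+n(D)})$. In the concentric disk of radius $R/2$, the set $\{d<t\}$ has area at most $n(D)\pi t^2\le\pi R^2/16$. Hence $\int_Dd^2\ge3\pi R^2t^2/16$. Insert this in (1). □

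For non-empty $A$ we have $\kappa\pi R^2\le1$. Networks of bounded error therefore satisfy

$$1+n(D)\ge c\,\kappa R^4\,(1+n(A)), \tag{A.2}$$

where $c$ depends on the error bound. Covering a compact set $\Gamma$ by small sets and applying (A.2) along chains of small disks gives

$$1+n(D)\ge c(\Gamma,D)\,(1+n(\Gamma)). \tag{A.3}$$

For a fixed admissible kernel this holds with $\Gamma=\Omega$ and any disk $D\subset\Omega$. For similarity laws, by (5), it holds uniformly in $\tau$ when $\Gamma$ and $D$ avoid the origin.

### Bounds on the error

**LEMMA 4.** *Let $O$ be $\Omega$ or $\Omega\setminus\{0\}$, and let $M\to\infty$. Suppose that $M^{-1}\sum_j\delta_{x_j}$ converges vaguely on $O$ to a locally finite measure $\nu$ of full support, whose absolutely continuous part has density $\rho$. Let $f>0$ be lower semicontinuous, and let $f_N\ge0$ satisfy $\liminf f_N(y_N)\ge f(y)$ whenever $y_N\to y$ in $O$. Then*

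$$\liminf M\int f_Nd^2\ge c_6\int f/\rho. \tag{A.4}$$

*If, in addition, $\nu=\rho\,dx$ with $\rho$ positive and continuous, and $M\int f_Nd^2\to c_6\int f/\rho<\infty$, then $X_N$ is a hexagonal mosaic of density $\rho$ on $O$ at scale $M$.*

*Proof.* For a convex $p$-gon $P$ of area $A$ and second moment $I$ about a point $x$, and for $t>0$, define

$$\Delta=I-c_6\big[2tA-t^2+0.008\,(6-p)t^2\big].$$

If $p=6$, then $\Delta=(I-c_6A^2)+c_6(A-t)^2\ge0$. Otherwise, using $I\ge c_pA^2$ and minimising over $A$ gives

$$\Delta\ge c_6t^2\big[1-c_6/c_p-0.008\,(6-p)\big]\ge0.0003\,c_6t^2.$$

Indeed, $1-c_6/c_p$ exceeds $0.16$, $0.037$ and $0.009$ for $p=3,4,5$, and it exceeds $-0.0077$ for $p\ge7$.

For each $\eta>0$ there is $\gamma>0$ such that $\Delta\ge\gamma I$ unless $t^{-1/2}(P-x)$ is within $\eta/2$ of a unit hexagon. To prove this, take $t=1$ and $x=0$, and suppose that $\Delta/I\to0$ along a sequence. Since $\Delta\ge I-2c_6\sqrt{2\pi I}$, the moments are bounded, so $\Delta\to0$. Then eventually $p=6$, while $A\to1$ and $I\to c_6$. Convex sets with area near one and bounded moment are uniformly bounded. Any Hausdorff limit has at most six sides, area one and moment $c_6$, so it is a unit hexagon.

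Now consider the closed dyadic squares $Q\subset O$ of side $s$. Full support implies that $d\to0$ locally uniformly, so at most $M(\nu(Q)+o(1))$ cells meet $Q$. Apply the definition of $\Delta$ to the pieces $V_j\cap Q$ of positive area, with $x=x_j$ and $t=|Q|/(M\nu(Q))$. Since $\sum(6-p)\ge0$,

$$M\int_Qd^2\ge c_6\frac{|Q|^2}{\nu(Q)}+M\sum\Delta-o(1).$$

Also $\liminf\,\inf_Qf_N\ge\min_Qf$. With $S_s=\sum_Q(\min_Qf)|Q|^2/\nu(Q)$, we obtain

$$M\int f_Nd^2\ge c_6S_s+M\sum_Q\Big(\inf_Qf_N\Big)\sum\Delta+M\int_{O\setminus\bigcup Q}f_Nd^2-o(1). \tag{A.5}$$

Differentiation of measures and Fatou's lemma give $\liminf_{s\to0}S_s\ge\int f/\rho$. This proves (A.4).

Under the additional hypotheses, the two non-negative remainder terms in (A.5) vanish as $N\to\infty$ and then $s\to0$. Fix a small $\eta$ and a compact $\Gamma\subset O$. Near $\Gamma$, the functions $f_N$ eventually have a positive lower bound. Hence $\Gamma\setminus\bigcup Q$ and the pieces with $\Delta\ge\gamma I$ contribute negligibly to (7).

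The other pieces have diameter of order $M^{-1/2}$, area of order $M^{-1}$ and moment of order $M^{-2}$. For fixed $s$, only $O(\sqrt M)$ of them touch the boundary of a square, so these are negligible too. The remaining pieces are entire cells, by convexity. Those meeting $\Gamma$ are $\eta$-regular once $s$ is small, because $Mt\rho(x_j)$ is then uniformly close to one. □

**LEMMA 5.** *For every positive continuous probability density $\rho$ on $\Omega$, there are networks whose empirical measures tend to $\rho$ and for which $\limsup N\int f_Nd^2\le c_6\int f/\rho$ whenever $0\le f_N\to f$ in $L^1$.*

*Proof.* Take a grid of squares $Q$ of side $N^{-1/4}$, and choose $y_Q\in Q\cap\Omega$ in each square meeting $\Omega$. For each such square, tile the plane by regular hexagons of area $[(1-\eta_N)N\rho(y_Q)]^{-1}$, and keep the centres of those meeting $Q\cap\Omega$. Boundary hexagons number $O(N^{3/4})$ in all. If $\eta_N\to0$ slowly enough, the total is at most $N$ and is $N-o(N)$.

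Project the centres onto $\Omega$, which does not increase their distance to any point of $\Omega$, and add the missing units anywhere. The empirical measures tend to $\rho$. On each $Q\cap\Omega$, the function $Nd^2$ is at most $N$ times the squared distance to the lattice chosen for $Q$. These majorants are uniformly bounded and converge weak-* to $c_6/\rho$, which gives the claim. □

### Proof of Theorem 1

Lemma 5 with $\rho=\rho_*$ gives $\limsup\varepsilon_N\le c_6J(\rho_*)$.

Let $X_N$ be asymptotically optimal. Pass to any subsequence along which the empirical measures $\mu_N$ converge, say to $\mu=\rho\,dx+\mu_s$ with $\mu_s$ singular. By (A.3), $\mu$ has full support. Lower semicontinuity of $k$ shows that $f_N=K\mu_N$ and $f=K\mu$ satisfy the hypotheses of Lemma 4. Thus

$$c_6J(\rho_*)\ge\limsup\varepsilon(X_N)\ge\liminf\varepsilon(X_N)\ge c_6\int\frac{K\mu}\rho.$$

In particular $\rho>0$ almost everywhere, and the last integral is $J(\rho)+\int K\mu_s/\rho$. By Lemma 1, $\rho$ is a multiple of $\rho_*$ and $K\mu_s=0$ almost everywhere. As $K^*1>0$, this forces $\mu_s=0$, so $\rho=\rho_*$.

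All the inequalities are therefore equalities, and the second part of Lemma 4 applies. The subsequence was arbitrary. □

### Proof of Theorem 2

All constants are independent of $\tau$. Write $\rho_*=Ae^v/r$ with $\int v=0$, and define

$$F(x,y)=k(x,y)\frac{r(y)}{r(x)},\qquad\omega(x)=\int\big(F(x,y)-F(y,x)\big)\,dy.$$

The kernel $F$ obeys the same bounds (5) as $k$.

*Step 1: the density $1/r$ is nearly balanced.* We claim that

$$|\omega|\le C(\tau+\tau^2/r^2),\qquad\text{and hence}\quad\|\omega\|_2\le C\tau. \tag{A.6}$$

By (5), $\omega$ is bounded, so we may assume that $|x|\ge2\Lambda\tau$. We have

$$\omega(x)=E\Big[\frac{r(ax+b)}{r(x)};\,|ax+b|\le1\Big]-E\Big[\frac{\lambda^{-2}r(x)}{r((x-b)/a)};\,|x-b|\le\lambda\Big].$$

Replace the two events by $\lambda|x|\le1$ and $|x|\le\lambda$. This changes the indicators only when $\lambda$ lies in intervals of length $O(\tau)$. Since $\lambda$ has a bounded density, the error is $O(\tau)$.

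Up to $O(\tau^2/|x|^2)$, the two integrands are

$$\lambda\Big(1+\operatorname{Re}\frac b{ax}\Big)\qquad\text{and}\qquad\lambda^{-1}\Big(1+\operatorname{Re}\frac bx\Big).$$

The terms linear in $b$ have mean zero. The leading expectations cancel because $\lambda$ and $1/\lambda$ have the same law. This proves (A.6).

*Step 2: an energy bound.* Put $s=v(x)-v(y)$ and

$$W=\iint_{|x-y|\le\delta r(x)}\frac{\cosh s-1}{r(x)^2}\,dx\,dy.$$

By (10), the kernel $Fe^s$ has equal marginals, so $\iint Fe^ss=0$. Hence

$$\iint F\,(e^s-1)s=-\int\omega v\le C\tau\|v\|_2.$$

The integrand on the left is non-negative. Symmetrising in $x$ and $y$ bounds its integral below by $\iint\min\{F(x,y),F(y,x)\}\,s\sinh s$. By (5), therefore,

$$W\le C\tau\|v\|_2. \tag{A.7}$$

*Step 3: a Poincaré inequality uniform in $\tau$.* Choose $\ell\ge0$ with $2^{-\ell-1}<\tau\le2^{-\ell}$. Let $A_j=\{2^{-j-1}<|x|\le2^{-j}\}$ for $0\le j<\ell$, let $A_\ell=\{|x|\le2^{-\ell}\}$, and let $A_{\ell+1}$ be empty. Denote by $m_j$ the mean of $v$ on $A_j$, and by $W_j$ the part of $W$ with $x\in A_j\cup A_{j+1}$.

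On this union $r$ is comparable to $2^{-j}$. Rescaling (11) gives

$$\int_{A_j\cup A_{j+1}}(v-m_j)^2\le CW_j.$$

In particular $2^{-j}|m_{j+1}-m_j|\le C\sqrt{W_j}$ for $j<\ell$, and so

$$2^{-j}|m_j-m_0|\le C\sum_{i<j}2^{i-j}\sqrt{W_i}.$$

Young's convolution inequality gives $\sum_j4^{-j}(m_j-m_0)^2\le C\sum_jW_j\le CW$. Thus $\|v\|_2^2\le\|v-m_0\|_2^2\le CW$. Together with (A.7), this yields

$$\|v\|_2\le C\tau,\qquad W\le C\tau^2. \tag{A.8}$$

*Step 4: pointwise bounds.* Let $m(y)$ be the mean of $v$ over the points of $\Omega$ within $\delta r(y)$ of $y$. That set has area comparable to $r(y)^2$, so $|m|\le C\tau/r\le C$. Jensen's inequality gives $\int(\cosh(v-m)-1)\le CW$. Since $m$ is bounded,

$$\cosh v-1\le C\big(\cosh(v-m)-1+m^2\big).$$

Fix $x$. Both $F(x,\cdot)$ and $F(\cdot,x)$ vanish outside a set $Z$ of area $O(r(x)^2)$ on which $r$ is comparable to $r(x)$. The preceding bounds give

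$$\int_Z(\cosh v-1)\le C\tau^2,\qquad\int_Z|v|\le C\tau\,r(x).$$

As $|e^{\pm v}-1|\le|v|+2(\cosh v-1)$, it follows that

$$r(x)^{-2}\int_Z|e^{\pm v}-1|\le C\tau/r(x). \tag{A.9}$$

The balance equation reads

$$e^{2v(x)}=\frac{\int F(y,x)e^{v(y)}\,dy}{\int F(x,y)e^{-v(y)}\,dy}.$$

By (A.6) and (A.9), the numerator and denominator differ by $O(\tau/r(x))$. Both are bounded below by a positive constant, by Jensen's inequality: the weights have total mass at least $c$, and the weighted means of $|v|$ are bounded. Hence $|v(x)|\le C\tau/r(x)$.

Finally, $A^{-1}=\int e^v/r$ lies between two positive constants, and

$$A^{-1}=\int r^{-1}+O\Big(\tau\int r^{-2}\Big)=2\pi+O\big(\tau\log(2/\tau)\big).$$

This proves (13). □

### Proof of Theorem 3

*Part (i).* Let $m=\lceil\sqrt{(\log N)/L}\,\rceil$, and let $D_j$ be the centred disk of radius $R_j=\tau(\Lambda^j-1)$. Since $\Lambda\ge2$, every transformation maps $D_j$ into $D_{j+1}$. The hypothesis gives $R_{m+1}\to0$.

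For $1\le j\le m$, place

$$n_j=\Big\lceil\frac N{2m}\,\Lambda^{-j(2m-j)}\Big\rceil$$

units in $D_j$, so that each point of $D_j$ is within $CR_j/\sqrt{n_j}$ of one of them. This uses at most $N/2+m$ units. Put the remaining $n_0$ at the origin.

Then $n_m=1$, and $n_j/n_{j+1}\le2m\Lambda^{2m-2j-1}$ for $0\le j<m$. Therefore

$$\varepsilon_N\le C\sum_{j<m}\frac{n_jR_{j+1}^2}{n_{j+1}}+4R_{m+1}^2\le Cm^2\tau^2\Lambda^{2m}=\tau^2e^{(2+o(1))\sqrt{L\log N}}\to0.$$

Suppose that a unit lies at distance at least $R>0$ from the centre. Choose a closed disk $D\subset\Omega$ of radius $\delta R/8$ containing it. By (5) and (A.1) with $A=D$, the error is at least $c(R)>0$. Thus all units of an asymptotically optimal sequence tend to the centre.

*Part (ii), upper bound.* Apply Lemma 5 to $\rho_s\propto1/\max(|x|,s)$. The map $x\mapsto k_0(x,\cdot)$ is $L^1$-continuous away from $0$. As $\tau\to0$, we have $k(x,\cdot)\to k_0(x,\cdot)$ in $L^1$, uniformly on compact sets avoiding $0$. Since $\rho_s$ has no atom, the input densities converge in $L^1$, and

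$$\limsup\varepsilon_N\le c_6\iint k_0(x,y)\frac{\rho_s(x)}{\rho_s(y)}.$$

The ratio is at most $\Lambda$ where $k_0>0$. Letting $s\to0$ and using (14) gives $\limsup\varepsilon_N\le c_6J_0$. In particular, the errors of $X_N$ are bounded.

*Part (ii), units reach the periphery.* Let $\bar n(R)=1+n(\{|x|\ge R\})$. Fix $\Lambda_1\in(1,\Lambda)$ and put $R_0=8\tau/(\Lambda-\Lambda_1)$.

Cover $\{|x|<R_0\}$ by a bounded number of disks of radius $\delta\tau/8$. Join each to a disk in $\{|x|\ge R_0\}$ by a chain of boundedly many overlapping disks of the same radius. By (5), each application of (A.2) along a chain costs a factor $c\tau^2$. Hence

$$\bar n(R_0)\ge c\,\tau^CN. \tag{A.10}$$

For $R_0\le R\le1/\Lambda$, let $A=\{R\le|x|<\Lambda_1R\}$. Let $D$ be a disk of radius $(\Lambda-\Lambda_1)R/4$ whose centre has modulus $(\Lambda+\Lambda_1)R/2$. For $y\in D$ and $|b|\le\tau$, we have $\Lambda_1R<|y-b|<\Lambda R$. By (6), $k\ge cR^{-2}$ on $A\times D$. Since $n(A)=\bar n(R)-\bar n(\Lambda_1R)$, inequality (A.2) gives

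$$\bar n(\Lambda_1R)\ge cR^2\,\bar n(R). \tag{A.11}$$

Iterate from $R_0$ until the radius first exceeds $1/\Lambda$. This takes $m=\log(1/\tau)/\log\Lambda_1+O(1)$ steps, and the radius at step $j$ is at least $\Lambda^{-1}\Lambda_1^{j-m}$. From (A.10) and (A.11),

$$\log\bar n(1/\Lambda)\ge\log N-\frac{\log^2(1/\tau)}{\log\Lambda_1}-O\big(\log(1/\tau)\big).$$

Because $\limsup\zeta_N<1$, this tends to infinity if $\Lambda_1$ is close enough to $\Lambda$. By (A.3), $M\to\infty$.

*Part (ii), identification of the limit.* By (A.3), the measures $M^{-1}\sum_j\delta_{x_j}$ are locally bounded on $O=\Omega\setminus\{0\}$, and every vague subsequential limit $\nu=\rho\,dx+\nu_s$ has full support. Along such a subsequence, put

$$f_N=M^{-1}\sum_ik(x_i,\cdot),\qquad f(y)=\int_Ok_0(x,y)\,\nu(dx).$$

The function $f$ is positive and lower semicontinuous. If $y_N\to y\ne0$, then $k(x,y_N)\to k_0(x,y)$ uniformly on compact subsets of the relatively open set $\{x:k_0(x,y)>0\}$. Hence $\liminf f_N(y_N)\ge f(y)$.

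Lemma 4 now applies. It shows first that $\rho>0$ almost everywhere and then, with (14), that

$$c_6J_0\ge\limsup\varepsilon(X_N)\ge\liminf\varepsilon(X_N)\ge c_6\int\frac f\rho\ge c_6\iint k_0\frac{\rho(x)}{\rho(y)}\ge c_6J_0.$$

Equality throughout forces $\nu_s=0$ and $\rho\propto1/|x|$. The definition of $M$ gives $\nu(\{|x|\ge1/2\})=1$, so $\rho=1/(\pi|x|)$. The second part of Lemma 4 gives the mosaic property. Since the subsequence was arbitrary, the proof is complete. □
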